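# No Linear Programming Approximation Scheme for the Quadratic Traveling Salesman Problem Beats Base Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadratic traveling salesman problem (QTSP) a cost is charged for every three nodes that a tour visits consecutively. Dynamic programming yields an exact linear formulation with $2^n n^{O(1)}$ inequalities. We show that the base two cannot be lowered, even if one only asks for approximations of arbitrary fixed accuracy. For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for large $n$. Every linear relaxation with at most $2^{(1-\varepsilon)n}$ inequalities has value at most $2^{-\delta n}$ on some instance with 0/1 costs whose optimum is at least $\delta n$. The relaxation may use arbitrary additional variables and coefficients, but its constraints must not depend on the costs. The same statement holds for reload costs with a number of colors depending only on $\varepsilon$. A constant relative gap remains for costs in $\{1,2\}$ and for the Angular-Metric TSP in dimension $O_\varepsilon(\log n)$. In particular, the asymmetric and the symmetric QTSP polytopes have extension complexity $2^{n-o(n)}$. No complexity assumption is used.

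**Keywords:** quadratic traveling salesman problem, extended formulations, integrality gap, high-dimensional expanders

**MSC 2020:** 90C57, 90C27, 68Q17

## 1 Introduction

The Quadratic Traveling Salesman Problem (QTSP) asks for a cheapest tour when costs are attached to *2-arcs*, that is, to triples of consecutive nodes. Jäger and Molitor [16] proposed it for a problem in computational biology. It contains the TSP with reload costs [2], where one pays for changes of color along the tour. It also contains the Angular-Metric TSP (Angle-TSP) [1], where one pays for changes of direction.

Fischer [9] and Fischer and Helmberg [10] studied the polytopes of the asymmetric and the symmetric problem and found many classes of facets. In the experiments of [9] these inequalities close the root gap on instances from biology, while a gap remains on random reload cost instances. This raises the question of how large a linear program has to be in order to leave only a small gap on every instance. The recursion of Bellman [4] and Held and Karp [15] gives an exact formulation of size $2^n n^{O(1)}$. One might hope that additional variables and well-chosen inequalities achieve any fixed accuracy with size $1.99^n$, say.

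We show that they do not. For fixed $\varepsilon>0$, every cost-independent linear relaxation of size at most $2^{(1-\varepsilon)n}$ has exponentially small value on some 0/1 instance whose optimum is linear in $n$ (Theorem 2.2). So there is no base below two that suffices for all accuracies. The conclusion extends to reload costs with a bounded number of colors and to the Angle-TSP in logarithmic dimension.

General lower bounds for linear formulations go back to Yannakakis [26]. Fiorini et al. [8] proved the bound $2^{\Omega(\sqrt n)}$ for the TSP polytope, and Rothvoß [23] improved it to $2^{\Omega(n)}$. Both carry over to the QTSP by projection. Approximate formulations were treated in [5, 6, 22]. Recently, exponential bounds were obtained for semidefinite relaxations of constraint satisfaction problems [21] and for linear and semidefinite approximations of the metric TSP [27]. The latter have the form $e^{cn}$ with an unspecified $c>0$. The base two is known to be optimal for exact min-plus circuits [17], which model pure dynamic programming. We are not aware of an earlier bound with the optimal base for approximating a tour problem by general linear programs. The subexponential TSP algorithm announced in [28] does not conflict with our result, which concerns a single feasible region for all costs.

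Section 2 contains the model and the main theorem. In Section 3 we prove the lower bound for a set partitioning problem. The overall plan is that of [6, 11, 22]: a small nonnegative factorization is turned into a sum of nonnegative functions that ignore many coordinates, and this sum is tested against a signed density. Our density is a variant of those of Grigoriev [12] and Schoenebeck [24].

The difficulty is to keep the exact exponent and a linear gap at the same time. The gap requires linearly many independent obstructions, and the exponent requires that each of them involves almost all nodes. We achieve both by placing an expander code [25] on a high-dimensional expander, used as a two-level sampler in the manner of Dinur and Kaufman [7] (Sections 3.1 and 3.2). We also need a decomposition of nonnegative functions that loses almost nothing in the exponent (Section 3.3). In Section 4 the set partitioning problem is encoded by 2-arcs with few additional nodes.

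## 2 The model and its linear relaxations

Let $V=\{1,\dots,n\}$ and let $V^{(3)}$ be the set of ordered triples $ijk$ of distinct nodes. A directed tour $C$ has the incidence vector $y^C\in\{0,1\}^{V^{(3)}}$ of its $n$ 2-arcs, and $P_n$ is the convex hull of these vectors. The polytope $P_{\mathbf{AQTSP}_n}$ of [9] is affinely isomorphic to $P_n$, since its arc variables are linear functions of $y$. All points of $P_n$ satisfy

$$y\ge0,\qquad \sum_{j,k}y_{ijk}=\sum_{j,k}y_{jik}=\sum_{j,k}y_{jki}=1\quad(i\in V).\tag{1}$$

A polyhedron has *size* at most $M$ if it is the projection of a polyhedron described by $M$ inequalities and any number of equations. A *relaxation* is a polyhedron $Q\supseteq P_n$. For costs $c\in\mathbb R^{V^{(3)}}$ let $\mathrm{OPT}(c)$ and $\mathrm{LP}_Q(c)$ be the infima of $c^Ty$ over $P_n$ and over $Q$. The costs are *symmetric* if $c_{ijk}=c_{kji}$ for all 2-arcs. Logarithms are to base two.

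We start with the standard upper bound.

**Observation 2.1** *For $0\le k<n$ there is a relaxation $Q$ of size $O(n^52^{n-k})$ with $\mathrm{OPT}(c)\le \mathrm{LP}_Q(c)+3k$ for all costs in $[0,1]$. For $k=0$ it equals $P_n$.*

**Proof.** Fix a set $W$ of $k$ nodes with $1\notin W$. Consider the closed walks of length $n$ that visit each node outside $W$ once and in which any three consecutive nodes are distinct. They are the source-sink paths of an acyclic network. Its states record the successor of node 1, the number of steps, the last two nodes, and the visited nodes outside $W$. Let $Q$ be the projection of its unit flow polytope. Replacing the $k$ visits to $W$ by the $k$ distinct nodes of $W$ turns a walk into a tour and changes at most $3k$ 2-arcs. □

Thus every fixed accuracy can be reached with some base below two. The main theorem shows that this base must tend to two as the error tends to zero.

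**Theorem 2.2** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$. For every relaxation $Q$ of size at most $2^{(1-\varepsilon)n}$ there are symmetric costs $c\in\{0,1\}^{V^{(3)}}$ with*
$$\mathrm{OPT}(c)\ge\delta n\qquad\text{and}\qquad \mathrm{LP}_Q(c)\le2^{-\delta n}.$$

The proof is completed in Section 4.1. The *nonnegative rank* of a function $f(u,x)$ is the least $M$ with $f(u,x)=\sum_{R=1}^Ma_R(u)g_R(x)$ for nonnegative functions $a_R,g_R$. We use the following well-known connection [5, 26].

**Lemma 2.3** *Let $Q$ be a polyhedron of size at most $M$ that contains points $y^x$. Let $c_u$ be cost vectors with $c_u^Ty\ge\theta$ for all $y\in Q$. Then $c_u^Ty^x-\theta$ has nonnegative rank at most $M+1$.*

**Proof.** Fix a preimage of each $y^x$. By LP duality, $c_u^Ty-\theta$ is a nonnegative combination of the $M$ slacks and the constant one, with coefficients that depend only on $u$. Evaluate the slacks at the preimages. □

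## 3 A lower bound for a set partitioning problem

Expectations and norms in this section refer to uniform distributions.

### 3.1 The instances

We need one result on high-dimensional expanders.

**Theorem 3.1 (Kaufman and Oppenheim [19, 20])** *Let $2\le r<D$. There is an integer $K$ such that for every sufficiently large $N_0$ there is a family $\mathcal T$ of $D$-element subsets of a set $\mathcal P$ with the following properties.*

1. *$N_0/K\le|\mathcal T|\le N_0$.*
2. *Each element of $\mathcal P$ lies in at least one and at most $K$ members of $\mathcal T$.*
3. *Consider the random walk on $\mathcal T$ that passes to a uniformly random $r$-subset and then to a uniformly random member containing it. Its second largest eigenvalue is at most $2r/D$.*

To obtain this form, take the maximal faces of the coset complexes of $\mathrm{SL}_D(\mathbb F_\pi[X]/(X^s))$ from [19], see also [13]. For a fixed prime $\pi$ the degrees are bounded, and the size grows by a bounded factor from $s$ to $s+1$. The one-sided spectral bound for the links tends to zero as $\pi\to\infty$. By [20], the down-up walk on faces with $k$ vertices then has second eigenvalue at most $(k-1)/k+o(1)$. The product of these bounds over $k=r+1,\dots,D$ is $r/D+o(1)$, so a large $\pi$ suffices.

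Fix $\gamma\in(0,1/20)$ and set
$$r=\lceil1000/\gamma^2\rceil,\qquad D=\lceil8000r/\gamma^2\rceil,\qquad\lambda=2r/D\le\gamma^2/4000 .$$
Let $K,\mathcal T,\mathcal P$ be as in Theorem 3.1. We call the members of $\mathcal T$ *faces* and the $m$ elements of $\mathcal P$ *parts*. Put $\Delta=8\,K!\binom Dr$ and $\kappa=3\Delta/2$. Choose $\beta>0$, an even integer $q$, and a prime $p$, in this order, with
$$\sum_{i\le\beta b}\binom bi r^{2i}\le2^{\gamma b/(2r)}\ \text{ for all }b,\qquad q^{\beta/2}\ge8,\qquad p>\max\{q,2\Delta\}.\tag{2}$$
Write $q'=q/(q-1)$ and $\mathrm e(a)=\exp(2\pi\mathrm ia/p)$. All these constants depend only on $\gamma$. Finally, $b$ is a multiple of $r$ with $b\ge b_0$, where $b_0\ge r/\gamma$ is sufficiently large in terms of $\gamma$.

*Links.* Let $B$ be an $r$-set contained in $\deg(B)\ge1$ faces. For every ordered pair $(T,T')$ of these faces, including $T=T'$, create $8K!/\deg(B)$ *links* $e$ from $T$ to $T'$ with label $B_e=B$. There are $\Delta|\mathcal T|$ links, and every face carries $2\Delta$ link ends. A uniformly random link is a step of the stationary walk of Theorem 3.1.

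Let $G=(\mathbb F_p^\kappa)^{\mathcal T}$, so a vector of $G$ has one *block* for each face. Give the $2\Delta$ ends at each face vectors $(1,\alpha,\dots,\alpha^{\kappa-1})$ with distinct $\alpha\in\mathbb F_p$. A nonzero vector of $\mathbb F_p^\kappa$ is orthogonal to fewer than $\kappa$ of them. Let $h_e\in G$ be the sum of the two end vectors of $e$, each placed in the block of its face. Define
$$L=\operatorname{span}\{h_e: e\text{ a link}\},\qquad L_v=\operatorname{span}\{h_e:v\in B_e\}\quad(v\in\mathcal P).$$
At most $p^{\Delta|\mathcal T|}2^{|\mathcal T|}p^{\kappa|\mathcal T|/4}<|G|$ vectors differ from a vector of $L$ in at most $|\mathcal T|/4$ blocks. Fix a vector $\tau\in G$ that is not among them.

*Cells.* For each pair $(T,B)$ with $T\in\mathcal T$, $B\subset T$ and $|B|=r$, create a *cell* $j$. It has a set $E_j$ of $b$ new *elements*, and we write $B_j=B$. There are $N=\binom Dr|\mathcal T|\ge D|\mathcal T|\ge m$ cells and $n_0=bN$ elements. Let $G_j\subseteq G$ consist of the vectors supported on the faces that contain $B_j$. Then $|G_j|\le p^{\kappa K}$. Fix a decomposition $\tau=\sum_j\tau_j$ with $\tau_j\in G_j$.

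A *labeling* $u$ gives each element $i\in E_j$ a vector $u_i\in G_j$ such that $u(E_j)=\tau_j$ for all $j$. Here $u(S)=\sum_{i\in S}u_i$. An *assignment* $x$ maps each $E_j$ to $B_j$ so that every part of $B_j$ receives $b/r$ of its elements.

A *candidate* is a pair $(v,S)$ with $S=x^{-1}(v)$ for some assignment $x$. It is *feasible* for $u$ if $u(S)\in L_v$. Let $t(u,x)$ be the number of infeasible candidates among the $m$ candidates of $x$.

**Lemma 3.2** *For every labeling, every family of disjoint feasible candidates leaves at least $|\mathcal T|/(4K)$ elements uncovered.*

**Proof.** If $E'$ is the set of uncovered elements, then $\tau-u(E')\in L$. The vector $u(E')$ has at most $K|E'|$ nonzero blocks. The choice of $\tau$ gives $K|E'|>|\mathcal T|/4$. □

### 3.2 A signed density

The *loads* of $(u,x)$ are $z_{j,v}=u(E_j\cap x^{-1}(v))$ for $v\in B_j$. For fixed $x$ and random $u$, the vector $z(u,x)$ of all loads is uniformly distributed on
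$$\mathcal Z=\prod_j\mathcal Z_j,\qquad\mathcal Z_j=\Big\{z_j\in G_j^{B_j}:\sum_vz_{j,v}=\tau_j\Big\}.$$
With $w_v(z)=\sum_{j:v\in B_j}z_{j,v}$, the number $t(u,x)$ counts the parts with $w_v\notin L_v$. We therefore also write it as $t(z)$.

Let $F=(F_j)_j$ be a system of nonempty sets $F_j\subseteq B_j$. A function on $\mathcal Z$ is *$F$-invariant* if it is determined by the coordinates $z_{j,v}$ with $v\notin F_j$. We call $F$ *large* if $\sum_j|F_j|\ge(\frac12+3\gamma)rN$.

**Lemma 3.3** *There is a function $\Psi:\mathcal Z\to\mathbb R$ with $|\Psi|\le p^{\kappa N}$, $\mathbb E\Psi=1$ and $\mathbb E[\Psi t]=0$, such that $\mathbb E[\Psi f]\ge0$ whenever $f$ is nonnegative and $F$-invariant for a large $F$.*

**Proof.** Let $\Xi_v$ be the space of vectors in $G$ that are supported on the faces containing $v$ and are orthogonal to $L_v$. For $\xi\in\Xi=\prod_v\Xi_v$ put
$$\chi_\xi(z)=\mathrm e\Big(\sum_v\langle\xi_v,w_v(z)\rangle\Big).$$
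Call $\xi$ *small* if, in at least a fraction $49/50$ of the faces $T$, more than half of the parts $v\in T$ have block $\xi_{v,T}=0$. Define
$$\Psi=\sum_{\xi\text{ small}}\chi_\xi .$$
This function is real, and $|\Psi|\le|\Xi|\le p^{\kappa D|\mathcal T|}\le p^{\kappa N}$.

Call $\xi$ *compatible* with $F$ if $\xi_{v,T}=\xi_{v',T}$ for all cells $j$, all $v,v'\in F_j$ and all faces $T\supseteq B_j$. If $\xi$ is not compatible, moving a suitable vector from $z_{j,v}$ to $z_{j,v'}$ multiplies $\chi_\xi$ by a constant different from one. In that case $\chi_\xi$ is orthogonal to all $F$-invariant functions.

*Claim 1:* Let $F$ be large. There are sets $W_T\subseteq T$, each empty or of size greater than $D/2$, with the following properties.

- For every compatible $\xi$, the block $\xi_{v,T}$ is the same for all $v\in W_T$.
- At most a fraction $1/4000$ of the sets $W_T$ are empty.
- Call a link $e$ from $T$ to $T'$ *bad* if $B_e\cap W_T\cap W_{T'}=\emptyset$. The fraction $\varphi$ of bad links is at most $1/1000$.

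*Proof of Claim 1.* Let $\rho(B)=\max\{|F_j|/r:B_j=B\}$, and let $\bar\rho(T)$ be the average of $\rho$ over the $r$-subsets of $T$. The mean of $\bar\rho$ is at least $\frac12+3\gamma$. Its variance is at most $\lambda$ by Theorem 3.1. By Chebyshev's inequality, $\bar\rho(T)\ge\frac12+2\gamma$ holds for all but a fraction $\lambda/\gamma^2\le1/4000$ of the faces. For the exceptional faces put $W_T=\emptyset$.

In any other face $T$, join two parts if they lie in a common $F_j$ with $B_j\subset T$. Let $T_1,T_2,\dots$ be the components of this graph. For a random $r$-subset $B$ of $T$, the variances of the numbers $|B\cap T_i|/r$ sum to at most $1/r$. Hence
$$\bar\rho(T)\le\mathbb E\max_i\frac{|B\cap T_i|}r\le\max_i\frac{|T_i|}D+\frac1{\sqrt r}.$$
So some component has at least $(\frac12+\gamma)D$ parts, and we take it as $W_T$. The first two properties follow.

The probability that $|B\cap W_T|\le r/2$ is at most $1/(4r\gamma^2)\le1/4000$. A link is not bad if both $W_T$ and $W_{T'}$ contain more than half of its label. Thus $\varphi\le4/4000$.

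*Claim 2:* If $F$ is large, the small vectors compatible with $F$ form a group. If $F_j=B_j$ for all $j$, this group is $\{0\}$.

*Proof of Claim 2.* For a compatible $\xi$, let $\sigma_T$ be the common value of $\xi_{v,T}$ on $W_T$, and let $\sigma_T=0$ if $W_T$ is empty. The map $\xi\mapsto\sigma$ is linear. Let $\mu=\mu(\xi)$ be the fraction of faces with $\sigma_T\ne0$. If $\xi$ is small, then $\mu\le1/50$.

If $e$ is not bad, choose $v\in B_e\cap W_T\cap W_{T'}$. Then $\langle\sigma,h_e\rangle=\langle\xi_v,h_e\rangle=0$. At each face with $\sigma_T\ne0$, more than $\Delta/2$ end vectors have a nonzero product with $\sigma_T$. Each such end therefore belongs to a bad link or to a link with both ends in the support of $\sigma$. By the eigenvalue bound, the latter links form a fraction at most $\mu^2+\lambda\mu$. Counting ends gives
$$\mu\Delta/2\le2\Delta(\mu^2+\lambda\mu+\varphi).$$
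For $\mu\le1/50$ this implies $\mu\le8\varphi$.

Consequently, the sum of two small compatible vectors has $\mu\le16/1000$. It has a majority of zero blocks in every face with $W_T\neq\emptyset$ and $\sigma_T=0$. Since $16/1000+1/4000<1/50$, it is small. If $F_j=B_j$ for all $j$, we may take $W_T=T$. Then $\varphi=0$, so $\mu=0$ and $\xi=0$. This proves Claim 2.

The sum of $\chi_\xi(z)$ over a group of vectors $\xi$ is either zero or the order of the group. With Claim 2 and the orthogonality above, this gives $\mathbb E[\Psi f]\ge0$. The second part of Claim 2 gives $\mathbb E\Psi=1$.

Now let $\xi^0\in\Xi$ vanish outside a single part $v$. Suppose that $\xi$ is small and $\mathbb E\chi_{\xi+\xi^0}\ne0$. Then $\xi+\xi^0$ is compatible with the system $(B_j)_j$, so within each face all its blocks are equal. Where they are nonzero, $\xi$ has at most one zero block. Hence $\xi+\xi^0$ is small, and $\xi=-\xi^0$ by Claim 2. Since $-\xi^0$ is indeed small, $\mathbb E[\Psi\chi_{\xi^0}]=1$.

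The average of $\chi_{\xi^0}$ over $\xi^0_v\in\Xi_v$ is the indicator function of $w_v\in L_v$. This proves $\mathbb E[\Psi t]=0$. □

### 3.3 Decomposing nonnegative functions

We first consider a single cell $j$ and restrict $u$, $x$ and $z$ to it. For a function $a$ of $u$ and for $\omega\in G_j^{E_j}$, let $\hat a(\omega)=\mathbb E_u[a(u)\,\mathrm e(-\langle\omega,u\rangle)]$.

**Lemma 3.4** *Let $\|a\|_{q'}=1$. Let $\mathcal S$ be the set of vectors $\omega$ with at most $r$ distinct entries and $|\hat a(\omega)|\ge2^{-2b/q}$. Then $|\mathcal S|\le|G_j|^r2^{\gamma b/(2r)}$.*

**Proof.** Suppose not. Then more than $2^{\gamma b/(2r)}$ vectors of $\mathcal S$ have their entries in one alphabet of size at most $r$.

We use the generalized Sauer lemma [14]. It says that a set of more than $\sum_{i\le k}\binom bi r^{2i}$ words of length $b$ over such an alphabet has a projection to $k+1$ coordinates that contains a product of two-element sets. By (2), there are a set $J$ of more than $\beta b$ coordinates and a set $\mathcal S'\subseteq\mathcal S$ that projects bijectively onto such a product on $J$.

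Let $\Phi$ be the average of the functions $\mathrm e(-\langle\omega,\cdot\rangle)$, $\omega\in\mathcal S'$, with factors of modulus one chosen so that $\mathbb E[a\Phi]\ge2^{-2b/q}$. Hölder's inequality gives $\mathbb E|\Phi|^q\ge2^{-2b}$.

The mean of $\mathrm e(\langle\omega,u\rangle)$ vanishes unless all entries of $\omega$ are equal. Hence $\mathbb E|\Phi|^q$ is at most the probability that all entries of $\omega^1-\omega^2+\dots-\omega^q$ are equal, where the $\omega^i$ are independent and uniform in $\mathcal S'$. The entries in $J$ are independent. Since $p>q$, each of them is an injective image of a binomial variable with parameters $q$ and $1/2$. So each takes any given value with probability at most $q^{-1/2}$. Thus
$$2^{-2b}\le q^{-(|J|-1)/2}\le\sqrt q\,2^{-3b},$$
which is false for large $b$. □

**Lemma 3.5** *Let $a\ge0$. For each assignment $x$ of the cell there are nonnegative $F$-invariant functions $a_{x,F}$ on $\mathcal Z_j$, $\emptyset\ne F\subseteq B_j$, such that for all $z$ and $F$*
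$$\sum_Fa_{x,F}(z)=\mathbb E_u[a(u)\mid z(u,x)=z],\qquad\mathbb E_x\,a_{x,F}(z)^q\le2^{(\gamma-2+2|F|/r)b}\,\|a\|_{q'}^q .$$

**Proof.** We may assume $\|a\|_{q'}=1$, so $|\hat a|\le1$. Fix $x$ and a part $v_0\in B_j$. By Fourier inversion the conditional expectation equals
$$\bar a_x(z)=\sum_{\zeta\in G_j^{B_j},\ \zeta_{v_0}=0}\hat a(\zeta\circ x)\,\mathrm e(\langle\zeta,z\rangle).\tag{3}$$
For distinct $v,v'\in B_j$, let $d(v,v')$ be the largest $|\hat a(\zeta\circ x)|$ with $\zeta_v\ne\zeta_{v'}$, and let $d(v,v)=0$. Then $d(v,v'')\le\max\{d(v,v'),d(v',v'')\}$. For $s>0$ the relation $d<s$ therefore defines a partition $\Pi_s$ of $B_j$, which becomes finer as $s$ decreases.

Put $F^0=B_j$, and let $d_i$ be the diameter of $F^i$. As long as $d_i>0$, let $F^{i+1}$ be a largest class of $\Pi_{d_i}$ inside $F^i$. This gives a strictly decreasing chain that ends with some $d_k=0$.

Let $m_i(z)$ be the minimum of $\bar a_x$ over the points of $\mathcal Z_j$ that agree with $z$ outside $F^i$. The terms of (3) with $\zeta$ constant on $F^i$ have the same value at all these points. Hence $\bar a_x-m_i\le2|G_j|^rd_i$, and $0\le m_0\le\dots\le m_k=\bar a_x$. Define
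$$a_{x,F^0}=m_0,\qquad a_{x,F^i}=m_i-m_{i-1}\quad(1\le i\le k),$$
and $a_{x,F}=0$ for all other $F$. These functions are nonnegative, have the required invariance, and sum to $\bar a_x\le|G_j|^r$. Moreover, $a_{x,F^i}\le2|G_j|^rd_{i-1}$ for $i\geq1$.

Let $\operatorname{Ent}(\Pi)$ denote the entropy of the relative class sizes of a partition $\Pi$.

*Claim 1:* $\operatorname{Ent}(\Pi_{d_{i-1}})\ge2(1-|F^i|/r)$ for $1\le i\le k$.

*Proof of Claim 1.* A distribution with largest probability $\alpha$ has entropy at least $2(1-\alpha)$. For $\alpha\ge1/2$ this follows from the concavity of the binary entropy. For $\alpha\le1/2$ it follows from $\log(1/\alpha)\ge2(1-\alpha)$. By the chain rule, splitting $F^l$ into classes of $\Pi_{d_l}$ therefore adds at least $2(|F^l|-|F^{l+1}|)/r$ to the entropy. Sum over $l<i$.

*Claim 2:* Let $s=2^{-2b/q}$. For every $h\geq0$,
$$\Pr_x[\operatorname{Ent}(\Pi_s)\ge h]\le(1+|\mathcal S|)^r\,r^r\,(b+1)^r\,2^{-hb}.$$

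*Proof of Claim 2.* The partition $x^{-1}(\Pi_s)$ of $E_j$ has the same entropy as $\Pi_s$. It is the common refinement of the partitions into level sets of at most $r$ vectors $\zeta\circ x\in\mathcal S$. So it belongs to a list of at most $(1+|\mathcal S|)^r$ partitions, and this list does not depend on $x$.

Fix a listed partition with at most $r$ classes, class sizes $b_1,b_2,\dots$ and entropy at least $h$. There are at most $r^r$ ways to distribute the parts among its classes. Each is realized by $x$ with probability at most $\binom b{b_1,b_2,\dots}^{-1}\le(b+1)^r2^{-hb}$. This proves Claim 2.

Fix $F$ and put $h=2(1-|F|/r)$. By Claim 1, for each $x$ we have $a_{x,F}\le2|G_j|^rs$ or $\operatorname{Ent}(\Pi_s)\ge h$. Thus
$$\mathbb E_x\,a_{x,F}(z)^q\le(2|G_j|^r)^q\big(2^{-2b}+\Pr_x[\operatorname{Ent}(\Pi_s)\ge h]\big).$$
By Claim 2 and Lemma 3.4 this is at most $2^{(\gamma-h)b}$ for large $b$. □

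We return to all $N$ cells. The decomposition is not linear in $a$, but the usual tensorization by Minkowski's inequality [3] still applies.

**Lemma 3.6** *Let $a\ge0$ be a function of the whole labeling. For each assignment $x$ there are nonnegative $F$-invariant functions $a_{x,F}$ on $\mathcal Z$, one for each system $F$, whose sum is $\mathbb E_u[a\mid z(u,x)=z]$. If $F$ is not large, then for all $z$*
$$\mathbb E_x\,a_{x,F}(z)^q\le2^{-(1-7\gamma)n_0}\|a\|_{q'}^q .$$

**Proof.** Let $A_j$ be the map of Lemma 3.5 that sends a nonnegative function $f$ on the labelings of cell $j$ to the number $f_{x_j,F_j}(z_j)$. Apply $A_1$ to the first cell, separately for every labeling of the other cells. Then apply $A_2$, and so on. Put $a_{x,F}(z)=A_N\cdots A_1a$.

This function is nonnegative and $F$-invariant. The sum of $A_j$ over all $F_j$ is the conditional expectation in cell $j$, which is linear. Summing over $F_N,F_{N-1},\dots,F_1$ in this order gives the asserted sum.

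Let $f$ be a nonnegative function on the labelings of cells $j,\dots,N$. Since $q\ge q'$, Minkowski's inequality and Lemma 3.5 give
$$\mathbb E_{x_j}\|A_jf\|_{q'}^q\le\Big\|\big(\mathbb E_{x_j}(A_jf)^q\big)^{1/q}\Big\|_{q'}^q\le2^{(\gamma-2+2|F_j|/r)b}\|f\|_{q'}^q .$$
Apply this for $j=N,\dots,1$. If $F$ is not large, the exponents sum to at most $(\gamma-2+1+6\gamma)bN$. □

### 3.4 The nonnegative rank

**Theorem 3.7** *Let $\theta\ge0$. If $t(u,x)-\theta$ has nonnegative rank at most $2^{(1-8\gamma)n_0}$, then $\theta\le2^{-\gamma n_0/(2q)}$.*

**Proof.** Let $t(u,x)-\theta=\sum_{R=1}^Ma_R(u)g_R(x)$ be such a factorization. Take the conditional expectation given $z(u,x)=z$, apply Lemma 3.6, and average over $x$. This gives
$$t(z)-\theta=\sum_Ff_F(z),\qquad f_F(z)=\sum_R\mathbb E_x\big[g_R(x)\,(a_R)_{x,F}(z)\big].$$
Each $f_F$ is nonnegative and $F$-invariant.

Pointwise we have $\sum_R(a_Rg_R)^{q'}\le(t-\theta)^{q'}\le m^{q'}$. Hölder's inequality therefore yields $\sum_R\|a_R\|_{q'}\|g_R\|_{q'}\le M^{1/q}m$. If $F$ is not large, Hölder's inequality in $x$ and Lemma 3.6 now give
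$$f_F\le2^{-(1-7\gamma)n_0/q}M^{1/q}m\le m\,2^{-\gamma n_0/q}.$$
There are at most $2^{rN}$ systems $F$. By Lemma 3.3,
$$\theta=-\mathbb E[\Psi\cdot(t-\theta)]\le\sum_{F\text{ not large}}\mathbb E[|\Psi|f_F]\le2^{rN}p^{\kappa N}m\,2^{-\gamma bN/q}.$$
Since $m\le2^N$ and $r,p,\kappa,q$ do not depend on $b$, the assertion follows for large $b_0$. □

## 4 From set partitioning to tours

### 4.1 Proof of the main theorem

Put $\gamma=\varepsilon/20$ and let $n$ be large. Implied constants depend only on $\varepsilon$. Use Theorem 3.1 to choose $\mathcal T$ with $N\le n/(2b_0)$ and $N=\Theta(n)$. Let $b$ be the largest multiple of $r$ with $bN\le(1-\gamma)n$. Then
$$b_0\le b=O(1),\qquad n_0\ge(1-2\gamma)n,\qquad m=\Theta(n).$$
Candidates have bounded size, and every element lies in a bounded number of candidates. Let $\ell=O(1)$ be at least four more than three times the largest size. Fix a constant $\delta_0\in(0,\gamma]$ with $\delta_0n\le|\mathcal T|/(4K(2\ell+1))$.

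The node set $V$ consists of

- the $n_0$ elements,
- *separators* $s_l,s_l'$ for $l=1,\dots,\lfloor m/3\rfloor+1$,
- $\lfloor\delta_0n/200\rfloor$ *jokers*,
- *padding nodes*, arranged in a fixed sequence, which bring the total to $n$.

The *slot* $l\le\lfloor m/3\rfloor$ is the node set $\{s_l,s_l',s_{l+1},s_{l+1}'\}$. A *quadruple* has four *members*: a slot $l$ and an ordered triple of distinct candidates of equal size. List the elements of these candidates in a fixed order as $(e_i)$, $(f_i)$ and $(g_i)$. The *string* of the quadruple is
$$s_l\;s_l'\;e_1\,f_1\,g_1\;e_2\,f_2\,g_2\;\dots\;e_k\,f_k\,g_k\;s_{l+1}\;s_{l+1}' .$$
It has at most $\ell$ nodes. A *cross pair* of a quadruple is a pair of nodes from two different members.

A single element does not reveal which candidate a tour is traversing. A cross pair does, provided that only few quadruples are admitted.

**Lemma 4.1** *For every fixed $\eta>0$ and large $n$ there is a set $\Gamma$ of quadruples with the following properties.*

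1. *Each slot and each candidate belongs to $O_\eta(1)$ quadruples of $\Gamma$.*
2. *Any $\lceil\eta m\rceil$ slots and any $\lceil\eta m\rceil$ candidates of equal size contain the members of a quadruple of $\Gamma$.*
3. *The members of each quadruple of $\Gamma$ are disjoint, and no pair is a cross pair of two quadruples of $\Gamma$. If all three pairs among three nodes are cross pairs of quadruples of $\Gamma$, then these quadruples coincide.*

**Proof.** We use the deletion method. Select each quadruple independently with probability $A/m^3$, where $A$ is a large constant depending on $\eta$. There are $2^{O(m)}$ choices in 2, and each contains at least $A\eta^4m/2$ selected quadruples in expectation. By the Chernoff bound, with probability $1-o(1)$ each contains at least $m$.

Call two slots or candidates *close* if their distance in the intersection graph of all slots and candidates is at most two. Each is close to $O(1)$ others. A *$k$-cycle* consists of distinct quadruples $X_1,\dots,X_k$ and distinct members $Y_i,Y_i'$ of each $X_i$ such that $Y_i'$ is close to $Y_{i+1}$, with indices modulo $k$. There are $O(m^{3k})$ possible $k$-cycles. So the expected number of selected ones with $k\le3$ is $O_\eta(1)$.

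Delete the quadruples on these cycles. Also delete all quadruples having a member that lies in more than $A'$ selected quadruples. These degrees have bounded second moments, so for a large constant $A'$ the expected total number of deletions is below $m/2$. Hence 1 and 2 hold for some outcome.

The absence of 1-cycles makes the members of a quadruple disjoint. The absence of 2-cycles makes the quadruple of a cross pair unique. Three pairs of a triangle from three different quadruples would give a 3-cycle. Finally, suppose two pairs come from $X$ and the third from $X'\ne X$. Both nodes of the third pair lie in $X$, and by uniqueness they lie in the same member. Then two members of $X'$ are close, which is a 1-cycle. □

The constant $\eta$ is fixed in Lemma 4.3 below. Let $u$ be a labeling. Consider the padding sequence and the strings of those quadruples of $\Gamma$ whose three candidates are feasible for $u$. For $k=1,2$ let $A_k(u)$ be the set of unordered pairs at distance $k$ in one of these sequences.

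Apart from padding pairs and the pairs $\{s_l,s_l'\}\in A_1(u)$, all these pairs are cross pairs. By Lemma 4.1, $A_1(u)$ and $A_2(u)$ are disjoint graphs of bounded degree. Call a 2-arc $ijk$ *regular* if
$$\{i,j\},\{j,k\}\in A_1(u)\quad\text{and}\quad\{i,k\}\in A_2(u).$$
Let $c_u$ be zero on the 2-arcs that are regular or contain a joker, and one on all others. These costs are symmetric.

**Lemma 4.2** *For every labeling $u$, every tour has at least $\delta_0n$ irregular 2-arcs and cost at least $\delta_0n/2$ under $c_u$. The same holds for every cover of $V$ by disjoint cycles of length at least three.*

**Proof.** Suppose $ijk$ is regular and $j$ is an element. Then its three pairs are cross pairs. By Lemma 4.1 they belong to one quadruple. The candidates of this quadruple are feasible, and $i,j,k$ are consecutive in its string or in the reversed string. Two successive 2-arcs of this kind share a cross pair, so they follow the same string in the same direction.

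Consider an element for which all 2-arcs centered within $\ell$ steps of it are regular. Starting from it, the tour follows one string in both directions until it meets separators. Thus the maximal run of consecutive elements containing it is the disjoint union of three feasible candidates.

Different maximal runs are disjoint. If there are $I$ irregular 2-arcs, we obtain disjoint feasible candidates that cover all but $(2\ell+1)I$ elements. Lemma 3.2 gives $I\ge\delta_0n$. At most $3\delta_0n/200$ of the 2-arcs contain a joker. The argument does not use connectivity. □

Let $H$ be the graph of all pairs that contain a joker or are consecutive in the padding sequence or in a string of $\Gamma$.

**Lemma 4.3** *If $\eta$ is sufficiently small, then for every assignment $x$ there is a tour $C(x)$ in $H$ such that $\ell\,t(u,x)-c_u^Ty^{C(x)}$ has nonnegative rank $O(n)$.*

**Proof.** Greedily choose quadruples of $\Gamma$ that consist of an unused slot and three unused candidates of $x$. The number of unused candidates always exceeds three times the number of unused slots by $0$, $1$ or $2$. Only $O(1)$ sizes occur. By Lemma 4.1 the process therefore ends with $O(\eta m)$ unused slots and $O(\eta m)$ leftover elements, where the constants do not depend on $\eta$. Fix $\eta$ so that the number of jokers exceeds their total by at least two.

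The tour passes through the slots in order. It follows the chosen string in a used slot and visits one joker in an unused slot. It then alternates between jokers and leftover elements, beginning and ending with a joker. It finishes with the padding sequence and the remaining jokers.

Every 2-arc of this tour contains a joker, lies in the padding sequence, or lies in exactly one chosen string. Let $c_u(X)$ be the cost of the string of $X$, and let $t_u(X)$ be the number of its infeasible candidates. Then $c_u(X)\le\ell\,t_u(X)$. With brackets denoting indicators,
$$\ell\,t(u,x)-c_u^Ty^{C(x)}=\sum_{X\in\Gamma}\big(\ell\,t_u(X)-c_u(X)\big)[X\text{ chosen for }x]+\sum_{Y}\ell\,[Y\text{ infeasible for }u]\,[Y\text{ left over for }x],$$
where $Y$ runs through the candidates. This is a nonnegative factorization with $O(n)$ terms. □

**Proof of Theorem 2.2.** Let $Q'$ consist of the points of $Q$ that satisfy (1) and vanish on all 2-arcs not contained in $H$. It is a polytope of size at most $2^{(1-\varepsilon)n}+n^3$, and it contains all points $y^{C(x)}$. Let $\theta\ge0$ be the minimum of $c_u^Ty$ over all labelings $u$ and all $y\in Q'$.

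By Lemmas 2.3 and 4.3, the nonnegative rank of $t(u,x)-\theta/\ell$ is at most
$$2^{(1-\varepsilon)n}+O(n^3)\le2^{(1-10\gamma)n}\le2^{(1-8\gamma)n_0}.$$
Theorem 3.7 gives $\theta\le\ell\,2^{-\gamma n_0/(2q)}$. Put $\delta=\min\{\delta_0/2,\gamma/(4q)\}$. For large $n$ there are thus a labeling $u$ and a point $y$ with
$$y\in Q',\qquad c_u^Ty\le2^{-\delta n}.\tag{4}$$
By Lemma 4.2, $\mathrm{OPT}(c_u)\ge\delta n$. □

### 4.2 Related polytopes and special cost structures

The *extension complexity* of a polytope is its least size.

**Corollary 4.4** *The polytopes of the asymmetric QTSP [9], the symmetric QTSP [10], and the asymmetric quadratic cycle cover problem [9, Remark 2.3] have extension complexity $2^{n-o(n)}$.*

**Proof.** For $P_n$ combine Observation 2.1 and Theorem 2.2. The symmetric polytope is the image of $P_n$ under the map that forgets directions. Its preimage is a relaxation of no larger size that is exact for symmetric costs, so Theorem 2.2 applies.

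The cycle cover polytope is a relaxation of $P_n$, and by Lemma 4.2 it contains no point satisfying (4). For the upper bound, allow the network of Observation 2.1 to close a cycle and start a new one. □

In a *reload cost instance* the tour must lie in a given edge-colored graph, and the variables of all other 2-arcs are fixed to zero. The cost of a 2-arc depends only on the colors of its two edges and vanishes if they are equal. In an *Angle-TSP instance* the nodes are points $p_i\in\mathbb R^d$, and $c_{ijk}$ is the angle between $p_j-p_i$ and $p_k-p_j$.

**Theorem 4.5** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $k_0$ such that, for large $n$, every relaxation $Q$ of size at most $2^{(1-\varepsilon)n}$ admits the following instances.*

1. *Symmetric costs $c$ with values in $\{1,2\}$ and $\mathrm{LP}_Q(c)\le(1-\delta)\mathrm{OPT}(c)$.*
2. *A feasible reload cost instance with at most $k_0$ colors and 0/1 costs, whose optimum is at least $\delta n$ and whose LP value is at most $2^{-\delta n}$.*
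3. *An Angle-TSP instance $c$ in dimension at most $k_0\log n$ with $\mathrm{LP}_Q(c)\le(1-\delta)\mathrm{OPT}(c)$.*

**Proof.** Take $u$ and $y$ from (4). By (1), the entries of $y$ sum to $n$.

1\. Add one to all entries of $c_u$.

2\. Use the graph $H$. The edges at jokers receive one color, whose reload cost with every color is zero. The other edges form a graph of bounded degree. Give them $O(1)$ labels so that edges at distance at most two in the line graph have different labels. The color of such an edge consists of its label and the list of labels of the edges with which it forms a regular 2-arc. Two different colors of this kind have reload cost zero if each label occurs in the list of the other color, and cost one otherwise. On $H$ these costs agree with $c_u$.

3\. Let $w_{ij}$ be $-1$ on $A_1(u)$, $+1$ on $A_2(u)$, and $0$ elsewhere. Both graphs have bounded degree, so $I-\nu(w_{ij})$ is positive definite for a small constant $\nu>0$. It is the Gram matrix of points with $\|p_i-p_j\|^2=2+2\nu w_{ij}$ for $i\neq j$. By the law of cosines, the turning angle of $ijk$ is a function of $(w_{ij},w_{jk},w_{ik})$ equal to
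$$\frac{2\pi}3+\frac{\nu}{2\sqrt3}\,(w_{ij}+w_{jk}-2w_{ik})+O(\nu^2).$$
The term in parentheses is $-4$ for regular 2-arcs and lies between $-3$ and $4$ for all others. For small $\nu$, all regular 2-arcs thus have the same angle $\alpha_0$, and all others have angles in $[\alpha_0+\nu/4,\ \alpha_0+3\nu]$.

By Lemma 4.2, every tour costs at least $(\alpha_0+\nu\delta_0/4)n$. By (1) and (4), the point $y$ has weight at most $3\delta_0n/200+1$ on irregular 2-arcs. Its cost is therefore at most $(\alpha_0+\nu\delta_0/20)n$.

All triangles are nearly equilateral. Hence a Johnson–Lindenstrauss embedding [18] into dimension $O(\log n)$, with a sufficiently small constant relative error in the distances, changes each angle by at most $\nu\delta_0/20$. A gap of at least $\nu\delta_0n/10$ remains, and the optimum is at most $\pi n$. □

The constant $\delta$ that we obtain is very small, whereas Observation 2.1 only forces $\delta\le3\varepsilon$ in Theorem 2.2. It remains open to determine this dependence. The proof also does not show that the base two is optimal for semidefinite relaxations, for the Angle-TSP in fixed dimension, or for the TSP with linear costs.
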